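# Sharp Bounds for the Stopping Error of the Regularized Split Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized algorithm for the proximal split feasibility problem is meant to find the solution nearest to an anchor $u$, but it stops at the first iterate that is a solution. We determine how wrong that iterate can be when the algorithm starts at $u$. With the self-adaptive stepsize and any constant relaxation parameter, no admissible choice of weights helps: on a planar system of linear inequalities, the algorithm can stop arbitrarily late and arbitrarily close to the mirror image of $u$ in the nearest solution. With weights $c/(n+1+c)$ and a fixed stepsize satisfying $\mu\|A\|^2<2/(1+c)$, the worst relative backward error is exactly $\min\{1,1/c\}$. If the first objective is also differentiable, a wrong stop is possible exactly when $c<1$. A backtracking variant that does not use $\|A\|$ either converges strongly or stops with a prescribed accuracy.

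## 1. Introduction

Our data are a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$ between real Hilbert spaces, proper lower semicontinuous convex functions $f$ on $\mathcal H_1$ and $g$ on $\mathcal H_2$, and a number $\lambda>0$. The proximal split feasibility problem asks for a point of
$$\Gamma=\{x\in\arg\min f:\ Ax\in\arg\min g\},\tag{1}$$
which we assume to be nonempty. For indicator functions it is the split feasibility problem of Censor and Elfving [1]. With $g_\lambda$ the Moreau envelope of $g$, put
$$F=\lambda(f+g_\lambda\circ A),\qquad G=A^*(I-\operatorname{prox}_{\lambda g})A,\qquad h(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda g})Ax\|^2 .$$
Then $\partial F=\lambda\partial f+G$ and $\Gamma=\arg\min F$. Firm nonexpansiveness gives
$$\|Gx-Gy\|^2\le\|A\|^2\langle Gx-Gy,x-y\rangle,\qquad \langle Gx,x-z\rangle\ge2h(x)\quad(z\in\Gamma).\tag{2}$$

Moudafi and Thakur [3] solved (1) by a weakly convergent method whose stepsize, modelled on [2], does not involve $\|A\|$. Yao, Cho, Kang and Zhu [4] added an anchor $u\in\mathcal H_1$ and weights $\alpha_n$, which we take in $(0,1)$.

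**Regularized Algorithm.** Given $x_n$, let $l(x_n)=\frac12\|(I-\operatorname{prox}_{\mu_n\lambda f})x_n\|^2$ and $\theta^2(x_n)=\|Gx_n\|^2+2l(x_n)$. Stop if $\theta(x_n)=0$. Otherwise set
$$x_{n+1}=\operatorname{prox}_{\mu_n\lambda f}\big(\alpha_nu+(1-\alpha_n)x_n-\mu_nGx_n\big),\tag{3}$$
where
$$\mu_n=\rho_n\,\frac{h(x_n)+l(x_n)}{\theta^2(x_n)}.\tag{4}$$

For runs that do not stop, they obtained the following result.

**Theorem 1** (see [4]). *Assume* (C1) $\alpha_n\to0$, (C2) $\sum\alpha_n=\infty$, *and* (C3) $\epsilon\le\rho_n\le4h(x_n)/(h(x_n)+l(x_n))-\epsilon$ *for some $\epsilon>0$. Then $x_n\to\operatorname{proj}_\Gamma u$ in norm.*

The stopping test is inherited from the unregularized method. By (2) it fires exactly when $x_n\in\Gamma$, whereas the regularization aims at one particular point of $\Gamma$. We ask: *if the test fires, how far can the output be from that point?*

For exact Tikhonov regularization there is no error: if $\operatorname{prox}_{\tau F}u$ lies in $\Gamma$, it equals $\operatorname{proj}_\Gamma u$ (compare [7]). To exclude trivial answers for (3), we always assume
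$$x_0=u\notin\Gamma,\qquad\text{and write}\qquad p=\operatorname{proj}_\Gamma u,\quad d=\|u-p\|.$$
For any stepsizes $\mu_n>0$, we say that (3) *stops at $N$* if $N$ is the first index with $x_N\in\Gamma$. The relative forward and backward errors of the stop are
$$E_{\rm f}=\frac{\|x_N-p\|}{d},\qquad E_{\rm b}=\frac{\min\{\|u'-u\|:\operatorname{proj}_\Gamma u'=x_N\}}{\|x_N-u\|}.$$
Taking $u'=x_N$ shows that $E_{\rm b}\le1$. Equality holds if $\Gamma$ contains a second point of the segment $[x_N,u]$.

We prove that under rule (4) the output can be as bad as the elementary bounds allow, whatever the weights (Theorem 6). For sufficiently small fixed stepsizes the answer is governed by the increments of $1/\alpha_n$, and the standard weights $1/(n+2)$ are critical (Theorems 7 and 8, Corollary 9). We then give a norm-free method with a reliable test (Theorem 11).

Later work on (1), such as [5, 6], proves strong convergence for variants of (3). For Halpern's iteration [8] and its relatives, much is known about upper bounds on residuals [11–16]. As far as we know, the error at a stop has not been studied. Two known estimates are closest to Theorem 7. The first is the classical triangle-inequality analysis of slowly varying weights (see [9, 10, 11]). When the increments of $1/\alpha_n$ are at most $\sigma$, it leads to $\frac{\sigma}{1-\sigma}\sup_k\|x_k-u\|$ where we obtain the sharp $\sigma\|x_n-u\|$, so it cannot reach the threshold $\sigma=1$. The second is the potential inequality of Lieder [12] and Diakonikolas [13]. The case $\sigma=1$ of Theorem 7(i) is a version of it for (3).

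Section 2 contains the tools, and Section 3 the results and their proofs.

## 2. Lemmas

**Lemma 2** (see [10]). *If real sequences satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$ for large $n$, with $\gamma_n\in[0,1]$ and $\sum\gamma_n=\infty$, then $\limsup a_n\le\limsup b_n$.*

This is the usual form of the lemma applied to $(a_n-b)^+$ with $b>\limsup b_n$.

**Lemma 3.** *Let $0<\alpha<1$ and $0\le s\le\sigma\le1$. Suppose that vectors $x,w,v$ satisfy*
$$\|w\|\le\sigma\|x\|,\qquad \|v\|^2+\langle\tilde w,v\rangle\le0,\qquad\text{where }\ \tilde w=x+\frac{w-x}{1-s\alpha}.$$
*Then $(1-\alpha)\|v\|\le\sigma\|x+\alpha v\|$.*

*Proof.* Put $b=1-\alpha$, $D=1-\alpha^2+\sigma^2\alpha^2\in(0,1]$ and $y=b\tilde w+\sigma^2\alpha x$. Adding the nonnegative number $-2b(\|v\|^2+\langle\tilde w,v\rangle)$, we get
$$b^2\|v\|^2-\sigma^2\|x+\alpha v\|^2\le-\sigma^2\|x\|^2-2\langle y,v\rangle-D\|v\|^2\le\frac{\|y\|^2}{D}-\sigma^2\|x\|^2 .$$
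So it suffices to show that $\|y\|\le\sigma\sqrt D\,\|x\|$. With $r=b/(1-s\alpha)$ and $m=b+\sigma^2\alpha$ we have $y=rw+(m-r)x$. Hence
$$\|y\|\le\max\{m-(1-\sigma)r,\ (1+\sigma)r-m\}\,\|x\|.$$
Since $r\ge b$, the first entry is at most $\sigma(b+\sigma\alpha)$, and $(b+\sigma\alpha)^2\le b^2+2b\alpha+\sigma^2\alpha^2=D$. Since $r\le b/(1-\sigma\alpha)$, the second entry is at most
$$\sigma\,\frac{D-\sigma\alpha}{1-\sigma\alpha}\le\sigma D\le\sigma\sqrt D.\qquad\square$$

From now on we identify $\mathbb R^2$ with $\mathbb C$. The next lemma shows that a subgradient curve can turn through any angle up to $\pi$ with almost no loss of speed.

**Lemma 4.** *Let $v=Re^{i\vartheta}$ with $0<R<1$ and $0<\vartheta\le\pi$. There are a $1$-Lipschitz polyhedral convex function $\Psi$ on $\mathbb C$, times $0<T'<T$, and a piecewise linear solution $y:(-\infty,T]\to\mathbb C$ of $\dot y\in-\partial\Psi(y)$ with the following properties.*

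(a) *$y(t)=t$ for $t\le0$, and $\nabla\Psi=-1$ within a fixed distance of $(-\infty,0]$.*

(b) *$\Psi$ has an affine piece $L$ with gradient $-v$ such that $L<\Psi$ at $y(t)$ for $t<T'$, and $\Psi=L$ near $y(t)$ for $T'<t\le T$.*

(c) *Away from the corners, $R\le|\dot y|\le1$, $\ 0\le\arg\dot y\le\vartheta$, and $\frac{d}{dt}\Psi(y)=-|\dot y|^2$.*

*Proof.* Since $\cos^m(\vartheta/m)\to1$, we can choose $m$ with $R^{1/m}<\cos(\vartheta/m)$. The vectors $v_j=R^{j/m}e^{ij\vartheta/m}$ then satisfy $\langle v_j,v_{j+1}\rangle>|v_{j+1}|^2$.

Start with $L_0=-\operatorname{Re}$, $T_0=1$, and $y(t)=t$ for $t\le1$. Suppose that $y$ is a subgradient curve of $\Psi_j=\max_{k\le j}L_k$ up to time $T_j$, with velocities $v_0,\dots,v_j$, and that $L_j$ is the only active piece at $y(T_j)$. Let $L_{j+1}$ be the affine function with gradient $-v_{j+1}$ that equals $L_j$ at $y(T_j)$.

Along the curve built so far, $\Psi_j-L_{j+1}$ has derivative $-|v_k|^2+\langle v_{j+1},v_k\rangle<0$. So $L_{j+1}$ is inactive before time $T_j$, with a gap bounded below for $t\le0$. Continue the curve with velocity $v_{j+1}$. Then $L_{j+1}-L_j$ grows at the rate $\langle v_j,v_{j+1}\rangle-|v_{j+1}|^2>0$, so $L_{j+1}$ is the only active piece during a short interval $(T_j,T_{j+1}]$.

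Finally take $\Psi=\Psi_m$, $L=L_m$, $T'=T_{m-1}$ and $T=T_m$. $\square$

By a *system* we mean finitely many consistent inequalities $\langle a_j,x\rangle\le b_j$ in $\mathbb C$, with $|a_j|=1$, together with scale factors $K_j>0$. It is the instance of (1) in which $f=0$, $Ax=(\sqrt{K_j}\langle a_j,x\rangle)_j$, and $g$ is the indicator of $\prod_j(-\infty,\sqrt{K_j}\,b_j]$. With $v_j=(\langle a_j,x\rangle-b_j)^+$ we have
$$l=0,\qquad 2h(x)=\sum K_jv_j^2,\qquad Gx=\sum K_jv_ja_j.$$
For $\rho_n=\rho\in(0,4)$, condition (C3) holds and the algorithm reads
$$x_{n+1}=Ux_n+\alpha_n(u-x_n),\qquad Ux=x-\rho\,\frac{h(x)}{|Gx|^2}\,Gx.\tag{5}$$
We put $Ux=x$ on $\Gamma$ and $\kappa=\rho/2$. Let $S(\vartheta)$ denote the inequality $\operatorname{Im}(e^{-i\vartheta}x)\ge0$.

**Lemma 5.** (i) *For every system, $U$ is continuous, $|Ux-z|\le|x-z|$ for $z\in\Gamma$, and $\operatorname{dist}(U^kx,\Gamma)\to0$ uniformly on compact sets.*

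(ii) *Let the system be $S(\vartheta_1),\dots,S(\vartheta_m)$, where $0=\vartheta_0<\vartheta_1<\dots<\vartheta_m<\pi$. If $x\ne0$ and $\psi=\arg x\in[0,\vartheta_m)$, then*
$$Ux=x\,(1+i\kappa e^{i\varphi}\sin\varphi),\qquad \psi+\varphi=\arg\sum_{\vartheta_j>\psi}K_j\sin(\vartheta_j-\psi)e^{i\vartheta_j}.\tag{6}$$
*Given $j<m$ and $K_{j+1},\dots,K_m$, every sufficiently large $K_j$ ensures that $\psi+\varphi\le\vartheta_{j+1}$ for all $\psi\le\vartheta_{j-1}$, whatever $K_1,\dots,K_{j-1}$ are.*

*Proof.* (i) For $x\notin\Gamma$, (2) gives $Gx\ne0$ and
$$|Ux-z|^2\le|x-z|^2-\rho(4-\rho)h(x)^2/|Gx|^2.$$
This yields continuity, including at points of $\Gamma$, and $h(U^kx)\to0$. So $\operatorname{dist}(U^kx,\Gamma)$ decreases to zero, and Dini's theorem applies.

(ii) Here $a_j=-ie^{i\vartheta_j}$. Put $Z=\sum_{\vartheta_j>\psi}K_j\sin(\vartheta_j-\psi)e^{i(\vartheta_j-\psi)}$. Then $Gx=-ixZ$ and $2h(x)=|x|^2\operatorname{Im}Z$, which gives (6).

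On $[0,\vartheta_{j-1}]$ the function $\sin(\vartheta_j-\psi)$ is bounded away from zero. For large $K_j$, the terms of (6) with index at least $j$ therefore have a sum with argument at most $\vartheta_{j+1}$. The other terms can only decrease the argument. $\square$

## 3. Main results

We begin with the stepsize (4). The example travels along a circle by many short projections, a device familiar from Hundal's counterexample [17]. The additional point is that rule (4) can be made to idle until the weights are negligible.

**Theorem 6.** *Let $\{\alpha_n\}$ satisfy* (C1) *and* (C2)*, and let $\rho_n=\rho\in(0,4)$. For every $\delta>0$ and $M\in\mathbb N$ there are a planar system and an anchor for which* (3)–(4) *stops at some $N\ge M$ with*
$$\|x_N-(2p-u)\|\le\delta d\qquad\text{and}\qquad E_{\rm b}=1.$$

*Proof.* Take $u=1$. Fix $0<\beta<\min\{\delta/2,1/10\}$ and put
$$s=\sin\beta,\qquad\eta=3s/4,\qquad z=-\cos\beta+i\eta,\qquad B=\{x:|x-z|\le s/2\}.$$
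The disc $B$ lies in the open upper half-plane and within $2\beta$ of $-1$. Below, $C$ denotes constants depending only on $\rho$.

*Step 1: the half turn.* Take the inequalities $S(\vartheta_j)$ with $\vartheta_j=j(\pi-\beta)/m$, $1\le j\le m$. Choose $K_m,\dots,K_1$ successively by Lemma 5(ii), so that $0<\varphi\le3\pi/m$ in (6). Call the resulting map $U_0$, and let
$$D=\{x:\tfrac12\le|x|\le2,\ 0\le\arg x\le\vartheta_{m-1}\}.$$
By (6), on $D$ we have $U_0x=xe^{a+i\chi}$ with $\chi=\kappa\varphi+O(\varphi^3)$ and $a=O(\varphi^2)$. By compactness, $\chi$ has a positive lower bound on $D$. So for each large $m$ there are $\varepsilon,\chi_0>0$ such that $x\in D$ and $|x'-U_0x|\le\varepsilon$ imply
$$x'=xe^{a'+i\chi'},\qquad\chi_0\le\chi'\le C/m,\qquad|a'|\le C\chi'/m.$$

Consider a sequence that starts in $D$ within $13\pi/m$ of $1$ and makes such steps. Its argument increases and its modulus stays $1+O(1/m)$. Hence it leaves $D$ at a point within $C/m$ of $e^{i(\pi-\beta)}$. Since $|e^{i(\pi-\beta)}-z|=s/4$, we can fix $m\ge\max\{14,\pi/\eta\}$ so that the exit point is within $s/3$ of $z$.

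*Step 2: the landing.* Add the inequality $\operatorname{Im}x\le\eta$, with a scale factor so small that the new map $U_1$ satisfies $|U_1-U_0|\le\varepsilon/2$ on $D$. The new solution set $\Gamma_1$ contains $z$. By Lemma 5(i), $U_1$ maps the disc $|x-z|\le s/3$ into itself, and some power $U_1^k$ maps it to within $s^2/200$ of $\Gamma_1$.

By uniform continuity there is $\bar\alpha\in(0,\min\{\varepsilon/6,s/100\}]$ with the following property. If (5) is run with $U_1$ from a point of that disc, with weights at most $\bar\alpha$, then the next $k$ iterates lie within $2s/5$ of $z$, and the last of them is within $s^2/100$ of $\Gamma_1$.

Suppose that the run has not stopped by then, and put $v_n=\operatorname{Im}x_n-\eta$. A point of $B$ with $\operatorname{Im}x\le\eta+s^2/100$ has modulus at least $0.9$, so its argument lies in $(\pi-\beta,\pi)$. There only the added inequality can fail. While $v_n>0$, we thus have $U_1x_n=x_n-i\kappa v_n$, and
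$$v_{n+1}\le v_n-(\kappa v_n+\eta\alpha_n),\qquad|x_{n+1}-x_n|\le\kappa v_n+3\alpha_n.$$
Summing, and treating the final step separately, we find that the remaining path has length at most $(3/\eta+2)s^2/100+3\bar\alpha<s/10$. So it stays in $B$, and (C2) forces $v_n\le0$ after finitely many steps.

Consequently, any run with $U_1$ and weights at most $\bar\alpha$ that starts as in Step 1 stops in $B$.

*Step 3: the delay.* Increase $M$ so that $\alpha_n\le\bar\alpha$ for $n\ge M$. Put $\omega=\vartheta_1/2$ and add the inequalities $S(j\omega/J)$, $1\le j\le J$, where $J\ge6$. Choose their scale factors by Lemma 5(ii), and let $U$ be the final map. Define
$$\mathcal C=\{re^{i\phi}:r\ge0,\ \pi/2\le\phi\le3\pi/4\},\qquad W=\{x\in1+\mathcal C:\arg x\le\omega\}.$$
The triangle $W$ lies within $\pi/m$ of $1$, so $\operatorname{Im}x\le\eta$ there and (6) applies. On $W$ we still have $\varphi\le3\pi/m$, and $\varphi\le3\omega/J$ where $\arg x\le\omega/2$. In particular, $Ux-x\in\mathcal C$ and $|Ux-x|\le4\varphi$ on $W$. Since
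$$x_{n+1}-1=(1-\alpha_n)(x_n-1)+(Ux_n-x_n),$$
the iterates stay in $1+\mathcal C$ up to and including their exit from $W$.

They do exit, because $\alpha_n\to0$ and $\operatorname{Im}(Ux-x)$ has a positive lower bound on $W$. The exit point has argument greater than $\omega$ and lies within $13\pi/m$ of $1$. While $\arg x_n\le\omega/2$ we have $|x_{n+1}-1|\le|x_n-1|+12\omega/J$. So for large $J$ the exit occurs after time $M$.

The inequalities added in this step hold whenever $\omega\le\arg x\le\pi$. From the exit on, the run is therefore the one described in Steps 1 and 2, and it stops at some $x_N\in B$.

Finally, $0\in\Gamma\subset\{\operatorname{Re}x\le0\}$, so $p=0$, $d=1$ and $2p-u=-1$. At $x_N$ all inequalities of type $S$ are strict, and $u$ satisfies $\operatorname{Im}u\le\eta$. Hence an initial part of $[x_N,u]$ lies in $\Gamma$, and $E_{\rm b}=1$. $\square$

We next find parameters for which the test can be trusted. For arbitrary stepsizes put
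$$\tau_n=\frac{\mu_n}{\alpha_n},\qquad\tau_{-1}=\mu_0,\qquad\sigma_n=\frac{\tau_n-\tau_{n-1}}{\mu_n}\quad(n\ge0).$$
For a fixed stepsize this gives $\sigma_n=1/\alpha_n-1/\alpha_{n-1}$, with $\alpha_{-1}=1$.

**Theorem 7.** *Let $0<\sigma\le1$, and suppose that every step of* (3) *satisfies*

(A1) $0\le\sigma_n\le\sigma$;

(A2) $\mu_n\|Gx_{n+1}-Gx_n\|^2\le2(1-\alpha_n)\langle Gx_{n+1}-Gx_n,\,x_{n+1}-x_n\rangle$.

*By* (2)*, condition* (A2) *holds if $\mu_n\|A\|^2\le2(1-\alpha_n)$. Then the following statements are true.*

(i) *For each $n\ge1$ there is $u_n$ such that*
$$x_n=\operatorname{prox}_{\tau_{n-1}F}u_n,\qquad\|u_n-u\|\le\sigma\|x_n-u\|.$$

(ii) *At a stop, $E_{\rm b}\le\sigma$. If $\sigma<1$, then also $E_{\rm f}\le\sigma/\sqrt{1-\sigma^2}$.*

(iii) *Suppose that $\sigma<1$, or that $\mu_n\|A\|^2<2(1-\alpha_n)$ for all $n$. If $f$ is differentiable or $u\in\arg\min f$, the iteration never stops.*

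*Proof.* After translating $f$ and $g$, we may assume $u=0$.

(i) For $n\ge0$ define
$$\xi_{n+1}=\frac{(1-\alpha_n)x_n-x_{n+1}}{\mu_n}+Gx_{n+1}-Gx_n,\qquad u_{n+1}=x_{n+1}+\tau_n\xi_{n+1}.$$
By (3), $\xi_{n+1}-Gx_{n+1}\in\lambda\partial f(x_{n+1})$. So $\xi_{n+1}\in\partial F(x_{n+1})$, which means that $x_{n+1}=\operatorname{prox}_{\tau_nF}u_{n+1}$.

Put $v_n=(x_{n+1}-x_n)/\alpha_n$ and $e_n=\tau_n(Gx_{n+1}-Gx_n)$. Then $u_{n+1}=e_n-(1-\alpha_n)v_n$, and (A2) says that $\|e_n\|^2\le2(1-\alpha_n)\langle e_n,v_n\rangle$. Hence
$$\|u_{n+1}\|\le(1-\alpha_n)\|v_n\|.\tag{7}$$
For $n=0$ this reads $\|u_1\|\le\sigma_0\|x_1\|$, as required.

For $n\ge1$ let $\tilde u_n=x_n+\tau_n\xi_n$. We have
$$\tau_n\big[(\xi_{n+1}-Gx_{n+1})-(\xi_n-Gx_n)\big]=-v_n-\tilde u_n.$$
Monotonicity of $\partial f$ and the identity $\tau_{n-1}=(1-\sigma_n\alpha_n)\tau_n$ now give
$$\|v_n\|^2+\langle\tilde u_n,v_n\rangle\le0,\qquad\tilde u_n=x_n+\frac{u_n-x_n}{1-\sigma_n\alpha_n}.\tag{8}$$
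If $\|u_n\|\le\sigma\|x_n\|$, then (7), (8) and Lemma 3 yield $\|u_{n+1}\|\le\sigma\|x_{n+1}\|$. This completes the induction.

(ii) Since $\langle u_n-x_n,x_n-p\rangle\ge0$, for every $n\ge1$ we have
$$\|x_n\|^2-d^2\le2\langle u_n,x_n-p\rangle-\|x_n-p\|^2\le\|u_n\|^2\le\sigma^2\|x_n\|^2.\tag{9}$$
If $x_N\in\Gamma$, then $\xi_N$ is normal to $\Gamma$ at $x_N$. Thus $x_N=\operatorname{proj}_\Gamma u_N$ and $E_{\rm b}\le\sigma$. Also $\|x_N-p\|^2\le\|x_N\|^2-d^2$, so (9) gives the bound on $E_{\rm f}$.

(iii) The inequality $\|u_n\|\le\|x_n\|$ can be written as
$$2\langle\xi_n,x_n\rangle+\tau_{n-1}\|\xi_n\|^2\le0.\tag{10}$$
Suppose that the iteration stops at $N$. Then $Gx_N=0$ and $\xi_N\in\lambda\partial f(x_N)$. If $f$ is differentiable, then $\xi_N=0$. If $u=0$ minimizes $f$, then $\langle\xi_N,x_N\rangle\ge0$, and (10) again gives $\xi_N=0$. Thus $u_N=x_N\ne0$, which is impossible when $\sigma<1$.

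In the remaining case put $n=N-1$ and choose $L>0$ with $\|A\|^2\le L<2(1-\alpha_n)/\mu_n$. From $\xi_N=0$ we get
$$x_n-x_N=\alpha_nx_n+\mu_nGx_n.$$
If $n=0$, then (A1) gives $\alpha_0\ge\frac12$, so $\mu_0L<1$. Now (2) forces $Gx_0=0$, and hence $u=x_1\in\Gamma$, a contradiction.

If $n\ge1$, then $\xi_n\ne0$ because $x_n\notin\Gamma$. Monotonicity of $\partial f$ and (2) give $\langle\xi_n,x_n-x_N\rangle\ge\|Gx_n\|^2/L$. Therefore
$$\alpha_n\langle\xi_n,x_n\rangle\ge\frac{\|Gx_n\|^2}{L}-\mu_n\|\xi_n\|\|Gx_n\|\ge-\frac{\mu_n^2L}{4}\|\xi_n\|^2>-\frac{\mu_n(1-\alpha_n)}2\|\xi_n\|^2.$$
This contradicts (10), since $\alpha_n\tau_{n-1}\ge\mu_n(1-\alpha_n)$. $\square$

The next theorem shows that the constant in the bound on $E_{\rm b}$ and the restriction $\sigma\le1$ are both sharp.

**Theorem 8.** *Fix a stepsize $\mu_n=\mu>0$. Suppose that $\alpha_n\to0$, $\sigma_n>0$, $\sigma_n\to\sigma_\infty<\infty$, and $\sigma_{n+1}/\sigma_n=1+o(\alpha_n)$.*

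(i) *Let $\sigma_\infty\le1$ and $0<\delta<1$. There is $\eta>0$ such that, for every large $M$, some planar problem with $A=0$, $g=0$ and polyhedral $f$ has a stop at an index $N\ge M$ with $E_{\rm b}\ge(1-\delta)\sigma_M$ and $E_{\rm f}\ge\eta\sigma_M$.*

(ii) *Let $\sigma_\infty>1$. There is $\eta>0$ such that, for every large $M$, some planar problem with $f=0$, $A=I$ and polyhedral $g$ has a stop at an index $N\ge M$ with $E_{\rm b}=1$ and $E_{\rm f}\ge\eta$.*

*Proof.* Take $u=0$. The iterates will move in a straight line until time $M$ and then follow a small copy of the curve in Lemma 4.

Define $a_0=0$, $a_{n+1}=(1-\alpha_n)a_n+1$, and $\nu_n=a_{n+1}-a_n=1-\alpha_na_n$. Then
$$\nu_n=\big(1-(1+\sigma_n)\alpha_n\big)\nu_{n-1}+\sigma_n\alpha_n.$$
Since $1/\alpha_n=O(n)$, we have $\sum\alpha_n=\infty$. Lemma 2, applied to $\pm\nu_n/\sigma_n$, gives
$$\nu_n\sim\frac{\sigma_n}{1+\sigma_\infty},\qquad\alpha_na_n\to\frac1{1+\sigma_\infty}.\tag{11}$$
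In particular, $a_M=\max_{n\le M}a_n$ for large $M$.

In case (ii), put $s=\sigma_\infty$ and $v=-1/s$. In case (i), put $s=\sigma_M$ and choose $v$ with
$$|v|<1,\qquad\sigma_\infty|v|^2+\operatorname{Re}v>0,\qquad\frac{\operatorname{Im}v}{|1+\sigma_\infty v|}>1-\delta.\tag{12}$$
For this, take $v=Re^{i\vartheta}$ with $1-\delta<R<1$ and $\cos\vartheta$ slightly larger than $-\sigma_\infty R$. At $\cos\vartheta=-\sigma_\infty R$ the quotient in (12) equals $R$.

Let $\Psi,y,T',T$ be given by Lemma 4; they do not depend on $M$. We shall choose first a small $\varepsilon\in(0,1/(4T))$ and then a large $M$. Set
$$\nu=\frac{s}{1+s},\qquad\Delta=\frac{\alpha_M}{\varepsilon},\qquad\Lambda=\frac\nu\Delta.$$
By (11), $\nu\sim\nu_M$ and $\Lambda\sim\varepsilon\sigma_Ma_M$. In the coordinates $x=a_M+\Lambda y$, define
$$\Theta(y)=s\Psi(y)-\operatorname{Re}y,\qquad\Phi(x)=\frac{\Lambda}{1+s}\,\Theta(y).$$
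Thus $\partial\Phi(x)=\nu\,\partial\Psi(y)-(1-\nu)$.

Run (3) with $\mu\lambda g=\Phi$ in case (ii), and provisionally with $\mu\lambda f=\Phi$ in case (i). In both cases
$$x_{n+1}=(1-\alpha_n)x_n-\zeta_n,\qquad\zeta_n\in\partial\Phi(x_n'),$$
where $x_n'=x_{n+1}$ in case (i) and $x_n'=x_n-\zeta_n/\mu$ in case (ii). Let $y_n,y_n'$ be the coordinates of $x_n,x_n'$. In case (ii), $|y_n'-y_n|\le\Delta/(\mu\nu)=O(\Delta)$. By Lemma 4(a) and uniqueness of proximal points, $x_n=a_n$ for $n\le M$. Afterwards
$$y_{n+1}=y_n-\Delta(\psi_n+r_n),\qquad\psi_n\in\partial\Psi(y_n'),$$
$$r_n=\frac{\nu-\nu_M}{\nu}+\frac{(\alpha_n-\alpha_M)a_M}{\nu}+\varepsilon\frac{\alpha_n}{\alpha_M}\,y_n.$$

For $0\le(n-M)\Delta\le T$ we have $\sigma_n/\sigma_M\to1$ uniformly as $M\to\infty$. Hence
$$0\le1-\frac{\alpha_n}{\alpha_M}=\alpha_n\sum_{M<k\le n}\sigma_k\le(1+o(1))\,\varepsilon T\sigma_M.$$
It follows that $|r_n|\le\varepsilon(2T+|y_n|)$ for large $M$. By induction, $|y_n|\le2(n-M)\Delta$ and $|r_n|\le4T\varepsilon\le1$ in this range.

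Let $\hat y$ be the piecewise linear function with $\hat y((n-M)\Delta)=y_n$. Monotonicity of $\partial\Psi$ gives
$$\tfrac12\tfrac{d}{dt}|\hat y-y|^2\le2|\hat y-y_n'|+|r_n|\,|\hat y-y|\le O(\Delta)+12T^2\varepsilon.$$
Therefore
$$\sup_{[0,T]}|\hat y-y|^2\le24T^3\varepsilon+o(1)\qquad(M\to\infty).\tag{13}$$

*Case* (ii). The function $sL-\operatorname{Re}$ is constant. So in the coordinates $y$, the set $\Gamma$ is the fixed polyhedron $\{\Psi=L\}$. The curve first meets it at time $T'$ and then runs in its interior to $y(T)=y(T')-\ell$, where $\ell=(T-T')/s$. By (13), the iteration stops at some $N>M$ with $y_N$ as close to $y(T')$ as we wish.

The anchor has coordinate $-a_M/\Lambda\sim-1/(\varepsilon s)$. For small $\varepsilon$, the point at distance $\ell$ from $y_N$ in the direction of the anchor is therefore close to $y(T)$, and so lies in $\Gamma$. Thus $E_{\rm b}=1$ and
$$|x_N-p|\ge|x_N|-d\ge\ell\Lambda.$$
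Since $d\le|x_N|\le2a_M$, this bounds $E_{\rm f}$ below independently of $M$.

*Case* (i). Fix $T''\in(T',T)$ and an open disc $B$ of radius $2\varrho$ about $y(T'')$ on which $\Psi=L$. Let $\Phi_*$ be the value of $\Phi$ at the centre, and take finally $\mu\lambda f=\max\{\Phi,\Phi_*\}$. Then $\Gamma=\{\Phi\le\Phi_*\}$, and within $B$ this set is a half-plane.

By Lemma 4(c) and (12), $\Theta$ decreases along the curve at a rate at least $s|v|^2+\operatorname{Re}v$, which is bounded away from zero. So by (13), the provisional run first enters $\Gamma$ at some index $N>M$, at a point $\bar x$ whose coordinate is as close to $y(T'')$ as we wish.

The proximal points of $\Phi$ and of $\mu\lambda f$ coincide whenever one of them lies outside $\Gamma$. Hence the true run agrees with the provisional one before $N$, and it stops at $N$. Its last iterate is the projection of $(1-\alpha_{N-1})x_{N-1}=\bar x+\nabla\Phi(\bar x)$ onto $\Gamma$. This projection is obtained by moving from $\bar x$ along the outer normal, at most as far as the boundary line. Thus $|x_N-\bar x|\le|\bar x-x_{N-1}|\le2\Lambda\Delta$, and we may assume that $|y_N-y(T'')|<\varrho$ and $|y_N|\le3T$.

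The boundary line has unit direction $e=i(1+sv)/|1+sv|$. For small $\varepsilon$ and large $M$, (12) gives
$$\frac{|\langle x_N,e\rangle|}{|x_N|}\ge\frac{a_M\,s\operatorname{Im}v/|1+sv|-3T\Lambda}{a_M+3T\Lambda}\ge(1-\delta)\sigma_M.$$
Every normal to $\Gamma$ at $x_N$ is orthogonal to $e$, so $E_{\rm b}\ge(1-\delta)\sigma_M$.

If $|x_N-p|<\varrho\Lambda$, then the coordinate of $p$ lies in $B$, which forces $\langle p,e\rangle=0$. In either case
$$|x_N-p|\ge\min\{\varrho\Lambda,\ (1-\delta)\sigma_M|x_N|\}.$$
As $d\le|x_N|\le2a_M$, we obtain $E_{\rm f}\ge\eta\sigma_M$. $\square$

**Corollary 9.** *Consider all problems and fixed stepsizes with $\mu\|A\|^2<2(1-\alpha_0)$.*

(i) *Let $\alpha_n=c/(n+1+c)$ with $c>0$. The supremum of $E_{\rm b}$ over all stops is $\min\{1,1/c\}$. A stop occurs for some problem with differentiable $f$ if and only if $c<1$, and in that case it can occur at a point other than $p$.*

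(ii) *Let $\alpha_n=(n+2)^{-q}$ with $0<q<1$. Over all stops at indices $N\ge M$, the supremum of $E_{\rm b}$ is $(q+o(1))M^{q-1}$, and that of $E_{\rm f}$ has exact order $M^{q-1}$.*

*Proof.* In (i) we have $\sigma_n=1/c$, and Theorems 7 and 8 apply.

In (ii) we have $\sigma_n\sim qn^{q-1}$, $\sigma_{n+1}/\sigma_n=1+O(1/n)$ and $\sigma_n\le2^q-1<1$. The lower bounds come from Theorem 8(i).

For the upper bounds, continue (3) past any stop. Let $k_n\le2^q-1$ be the least number such that $\|u_n-u\|\le k_n\|x_n-u\|$ for all problems. By (8),
$$\|v_n\|\le\tilde k_n\|x_n-u\|,\qquad\tilde k_n=\frac{k_n+\sigma_n\alpha_n}{1-\sigma_n\alpha_n}.$$
For large $n$, (7) then gives
$$k_{n+1}\le\frac{(1-\alpha_n)\tilde k_n}{1-\alpha_n\tilde k_n}=\big(1-(1-k_n+o(1))\alpha_n\big)k_n+(1+o(1))\sigma_n\alpha_n.$$
Lemma 2 shows first that $k_n\to0$, and then that $\limsup k_n/\sigma_n\le1$. As in Theorem 7(ii), $E_{\rm b}\le k_N$ and $E_{\rm f}\le k_N/\sqrt{1-k_N^2}$. $\square$

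Condition (A2) can be checked without knowing $\|A\|$. This suggests replacing (4) by backtracking, as in [13].

**Algorithm 10.**

*Step 1.* Choose $\sigma\in(0,1)$ and $\mu_{-1}>0$, and put $x_0=u$.

*Step 2.* Stop if $x_n\in\Gamma$. Otherwise try $\mu_n=\mu_{n-1},\ \mu_{n-1}/2,\ \mu_{n-1}/4,\dots$, each time with
$$\alpha_n=\frac{\mu_n}{\mu_0+\sigma(\mu_0+\dots+\mu_n)}.$$
Accept the first value for which the point $x_{n+1}$ given by (3) satisfies (A2), and repeat Step 2.

**Theorem 11.** *Algorithm 10 is well defined. Either it stops with $E_{\rm f}\le\sigma/\sqrt{1-\sigma^2}$, or $x_n\to p$ in norm.*

*Proof.* Every trial has $\alpha_n\le1/(1+\sigma)$, so it is accepted if $\mu_n\|A\|^2\le\sigma$. Thus only finitely many halvings occur. Since $\sigma_n=\sigma$, Theorem 7 covers the case of a stop.

Suppose that there is no stop, and take $u=0$. Then $\mu_n$ is eventually constant and $\alpha_n\sim1/(\sigma n)$. By (9), $\{x_n\}$ is bounded. Hence $\xi_n=(u_n-x_n)/\tau_{n-1}\to0$, and (8) gives $\|x_{n+1}-x_n\|=O(\alpha_n)$. It follows that $F(x_n)\to\min F$. So all weak cluster points lie in $\Gamma$, and $\limsup\langle-p,x_n-p\rangle\le0$.

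Monotonicity of $\partial f$ gives
$$\langle(1-\alpha_n)x_n-\mu_nGx_n-x_{n+1},\,x_{n+1}-p\rangle\ge0,$$
and (2) gives $-\langle Gx_n,x_{n+1}-p\rangle\le\frac14\|A\|^2\|x_{n+1}-x_n\|^2$. Consequently
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle-p,x_{n+1}-p\rangle+O(\alpha_n^2).$$
Lemma 2 finishes the proof. $\square$

**Remark 12.** Theorem 6 is extremal. Let $f=0$ and use (4) with constant $\rho$. By (2), we always have $\|x_{n+1}-p\|\le d+3\|x_n-p\|$. Once $\rho\le4(1-\alpha_n)$, we also have $\|x_{n+1}-p\|\le\alpha_nd+(1-\alpha_n)\|x_n-p\|$. Hence $\|x_N-p\|\le(1+o(1))d$ uniformly over all such problems, and $2p-u$ is the point of the limiting ball farthest from $u$. In particular, the conclusion of Theorem 1 does not extend to runs that stop.

**Remark 13.** For $0<\mu<2$, the examples in Theorem 8(ii) are also runs of (3)–(4) satisfying (C1)–(C3), with $\rho_n=2\mu$. Thus rule (4) admits wrong stops even when $A=I$. For fixed stepsizes we have found the sharp constant for the backward error, but not for the forward error.

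## References

[1] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms* 8 (1994), 221–239.

[2] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Problems* 28 (2012), 085004.

[3] A. Moudafi and B. S. Thakur, Solving proximal split feasibility problems without prior knowledge of operator norms, *Optim. Lett.* 8 (2014), 2099–2110.

[4] Z. Yao, S. Y. Cho, S. M. Kang and L.-J. Zhu, A regularized algorithm for the proximal split feasibility problem, *Abstr. Appl. Anal.* (2014), Article 894272.

[5] Y. Shehu, G. Cai and O. S. Iyiola, Iterative approximation of solutions for proximal split feasibility problems, *Fixed Point Theory Appl.* (2015), doi:10.1186/s13663-015-0375-5.

[6] Y. Yao, Z. Yao, A. A. N. Abdou and Y. J. Cho, Self-adaptive algorithms for proximal split feasibility problems and strong convergence analysis, *Fixed Point Theory Appl.* (2015), Article 205.

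[7] M. P. Friedlander and P. Tseng, Exact regularization of convex programs, *SIAM J. Optim.* 18 (2007), 1326–1350.

[8] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

[9] P.-L. Lions, Approximation de points fixes de contractions, *C. R. Acad. Sci. Paris Sér. A* 284 (1977), 1357–1359.

[10] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66 (2002), 240–256.

[11] S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* 27 (2017), 640–660.

[12] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021), 405–418.

[13] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *Proc. COLT* (2020).

[14] J. J. Suh, J. Park and E. K. Ryu, Continuous-time analysis of anchor acceleration, *Proc. NeurIPS* (2023).

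[15] Y. Cai and W. Zheng, Last-iterate convergence of anchored gradient descent, arXiv:2604.12235 (2026).

[16] Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905 (2026).

[17] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004), 35–61.
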